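\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Square Roots of Wishart Matrices with Arbitrary Scale:\\ Sharp Rates of Gaussian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
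\maketitle

\begin{abstract}
Let $V$ be the symmetric square root of a $p\times p$ Wishart matrix with $m$ degrees of freedom. For the identity scale matrix and $m\ge 2p$, Liu (2025) bounded the 1-Wasserstein distance from $V$ to its Gaussian approximation by $O(p^{5/2}/\sqrt m)$. We find the exact order of this distance for all $m\ge p$ and every positive definite scale matrix. If its eigenvalues are $\lambda_1\ge\dots\ge\lambda_p$, the distance lies between $\rho/48$ and $6\rho$, where $\rho^2=m^{-1}\sum_j j^2\lambda_j$. In the standard case the rate is therefore $p^{3/2}/\sqrt m$. When $m/p$ exceeds an absolute constant, no other Gaussian law achieves a smaller order. For $m\ge\max\{2p,30\}$ we also show that the total variation distance from $V$ to the set of Gaussian laws has order $\min\{1,(m^{-1}\sum_a n_a^3)^{1/2}\}$, where the $n_a$ count the $\lambda_j$ in dyadic intervals. Thus the threshold for asymptotic normality of the square root depends on the spectrum, and ranges from $p=o(m^{1/3})$ to $p=o(m)$.
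\end{abstract}

\section{Introduction}

The symmetric square root of a sample covariance matrix is used to standardize data and to simulate from a fitted Gaussian model. \citet{Liu} computed the density of the square root of a Wishart matrix with any scale matrix $\Sigma$. For $\Sigma=I_p$, that paper also proved a central limit theorem and, when $m\ge2p$, a bound $O(p^{5/2}/\sqrt m)$ in the 1-Wasserstein distance. It proposed sharper Wasserstein bounds and rates in total variation as further problems. This paper gives upper and lower bounds of matching order in both metrics, for every positive definite $\Sigma$.

Most earlier work concerns the Wishart matrix itself. Its total variation distance to the Gaussian matrix with the same mean and covariance vanishes exactly when $p^3/m\to0$ \citep{JL,BDER,RR}. By a linear change of variables, this distance does not depend on $\Sigma$. \citet{Mey} gives a non-asymptotic bound for it. In the 1-Wasserstein distance, \citet{NZ} obtained $O(p^{3/2}/\sqrt m)$ for the normalized standard Wishart matrix, and \citet{GO} gave a bound for general $\Sigma$ that involves $\|\Sigma^{-1}\|_{\op}$.

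For $\Sigma=I_p$, the bound of Nourdin and Zheng can be combined with a Taylor expansion to give an upper bound of the same order for the square root. For general $\Sigma$ such an expansion is harder to control, because the derivatives of the square root blow up at small eigenvalues. We use instead the fact that the square root has a strongly log-concave density.

We first fix the setting.

\begin{definition}
Let $m\ge p$, let $X$ be an $m\times p$ matrix of independent $\mathcal N(0,1)$ variables, and put $W_0=X^\top X\sim W_p(m)$. For $\Sigma\succ0$ and $S=\Sigma^{1/2}$, the matrix $W=SW_0S$ has the Wishart distribution $W_p(m,\Sigma)$. We write $V=W^{1/2}$.
\end{definition}

Orthogonal conjugation preserves the distances $d_W$ and $d_{TV}$ between random matrices defined below. We therefore assume that $\Sigma=\diag(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p$, and set $s_j=\sqrt{\lambda_j}$. Let $G$ be a Gaussian Wigner matrix: it is symmetric, with independent $\mathcal N(0,2)$ entries on the diagonal and $\mathcal N(0,1)$ entries above it. The delta method approximates $V$ by $\sqrt m\,S+Z$, where $SZ+ZS=SGS$. In terms of the entrywise product $\circ$,
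\[
Z=h\circ G,\qquad h_{ij}=\frac{s_is_j}{s_i+s_j}.
\]
For $\Sigma=I_p$ this is Liu's limit $G/2$. For $a\in\mathbb Z$, let
\[
J_a=\{j:2^{-a-1}<\lambda_j\le2^{-a}\},\qquad n_a=|J_a|,\qquad \sigma_a=2^{-a/2}.
\]
Our rates are
\[
\rho=\Big(\frac1m\sum_{j=1}^pj^2\lambda_j\Big)^{1/2},\qquad
\eps=\Big(\frac1m\sum_a n_a^3\Big)^{1/2}.
\]
We prove three results.
\begin{enumerate}
\item For all $m\ge p$, the 1-Wasserstein distance between $V$ and $\sqrt m\,S+Z$ lies in $[\rho/48,6\rho]$ (Theorem~\ref{thm:W}).
\item For $m\ge C_0p$, with $C_0$ an absolute constant, every Gaussian law is at 1-Wasserstein distance at least $c\rho$ from $V$ (Theorem~\ref{thm:all}).
\item For $m\ge\max\{2p,30\}$, the total variation distance from $V$ to the set of Gaussian laws has order $\min\{1,\eps\}$ (Theorem~\ref{thm:TV}). In particular, $V$ can be asymptotically Gaussian when $p^3/m\to\infty$.
\end{enumerate}

Some more notation is needed. The space $\Sy^p$ of symmetric matrices carries the Frobenius inner product. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|\cdot\|_{\op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. For random $Y$, put $\|Y\|_q=(\E\|Y\|^q)^{1/q}$. The 1-Wasserstein distance is
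\[
d_W(Y,Y')=\sup_{\mathrm{Lip}(f)\le1}|\E f(Y)-\E f(Y')|=\inf_{\text{couplings}}\E\|Y-Y'\|.
\]
Total variation distance and relative entropy are denoted by $d_{TV}$ and $\KL$. The vector of entries of $H$ on and above the diagonal is $H_{up}$, and its $J_a\times J_a$ block is $H^{(a)}$. We use $i\vee j$ and $i\wedge j$ for the maximum and minimum. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

Section 2 establishes log-concavity. Sections 3, 4 and 5 prove the three results in turn, and Section 6 lists what remains open.

\section{Log-concavity of $(W_p(m,\Sigma))^{1/2}$}

We start from the exact density and two classical inequalities.

\begin{proposition}[{\citealp[Theorem 2.3]{Liu}}]
On the positive definite cone, $V$ has density proportional to $\exp(-\frac12\tr(\Sigma^{-1}V^2)-\Psi(V))$, where
\[
\Psi(V)=-(m-p)\log\det V-\sum_{i<j}\log(\delta_i+\delta_j)
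\]
and $\delta_1,\dots,\delta_p$ are the eigenvalues of $V$.
\end{proposition}

\begin{proposition}\label{prop:lc}
Let $y$ have density $e^{-\psi}$ on an open convex subset of a Euclidean space, with $\psi$ smooth and convex.
\begin{enumerate}
\item[(a)] \citep{BL} If $\nabla^2\psi\succeq A$ for a constant $A\succ0$, then $\Var f(y)\le\E\langle A^{-1}\nabla f,\nabla f\rangle$ for smooth square integrable $f$.
\item[(b)] \citep{Bou,CW} Every polynomial $P$ of degree at most four satisfies $\|P(y)\|_2\le C\|P(y)\|_1$.
\end{enumerate}
\end{proposition}

Applying (a) to the exponential tilts of the law of $y$ gives
\begin{equation}\label{eq:subg}
\E e^{\langle t,y-\E y\rangle}\le e^{\langle A^{-1}t,t\rangle/2}.
\end{equation}
Applying (b) to $\|Q\|^2$ gives $\|Q(y)\|_4\le C\|Q(y)\|_2$ for every vector-valued polynomial $Q$ of degree at most two.

Define $x\in\Sy^p$ by $V=h\circ x$, and denote the density of $x$ by $e^{-\phi}$.

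\begin{lemma}\label{lem:lc}
The function $\Psi$ is convex, and $\nabla^2\phi\succeq\frac14I$. For every polynomial $f$ in the entries $(V_{ij})_{i\le j}$,
\begin{equation}\label{eq:poinc}
\Var f(V)\le\sum_{i\le j}\lambda_j\,\E\Big(\frac{\partial f}{\partial V_{ij}}\Big)^2.
\end{equation}
\end{lemma}

\begin{proof}
The restriction of $V\otimes I+I\otimes V$ to antisymmetric tensors is linear in $V$ and has eigenvalues $\delta_i+\delta_j$, $i<j$. Since $\log\det$ is concave, $\Psi$ is convex. Next,
\[
\tr(\Sigma^{-1}V^2)=\sum_j\frac{V_{jj}^2}{\lambda_j}+\sum_{i<j}\Big(\frac1{\lambda_i}+\frac1{\lambda_j}\Big)V_{ij}^2
=\sum_{i,j}\frac{s_i^2+s_j^2}{2(s_i+s_j)^2}\,x_{ij}^2 .
\]
The first expression and Proposition~\ref{prop:lc}(a) give \eqref{eq:poinc}. The coefficients in the second lie in $[\frac14,\frac12]$, which gives the bound on $\nabla^2\phi$.
\end{proof}

Put
\[
D=V-\sqrt m\,S,\qquad \bar V=V-\E V,\qquad b=-\E D.
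\]
The law of $V$ is invariant under conjugation by diagonal sign matrices, so $b=\diag(b_1,\dots,b_p)$. We shall use the elementary relations
\begin{equation}\label{eq:elem}
\lambda_{i\vee k}\lambda_{j\vee k}=\min\{\lambda_k,\lambda_{i\wedge j}\}\,\lambda_{i\vee j\vee k},
\qquad \sum_{i,j,k}\lambda_{i\vee j\vee k}\le3m\rho^2 .
\end{equation}
The next lemma determines the size of the bias.

\begin{lemma}\label{lem:bias}
We have $0\le b_k\le ps_k/\sqrt m$ for all $k$, and $\rho/48\le\|b\|\le\sqrt3\,\rho$.
\end{lemma}

\begin{proof}
Let $v_k=\sum_i\Var V_{ik}$. By \eqref{eq:poinc}, $v_k\le\sum_i\lambda_{i\vee k}\le p\lambda_k$. The identity $\E V^2=m\Sigma$ gives $(\E V_{kk})^2=m\lambda_k-v_k$. Since $\E V_{kk}\ge0$, it follows that $0\le b_k\le v_k/(\sqrt m\,s_k)$. This proves the first claim, and \eqref{eq:elem} then gives $\|b\|^2\le3\rho^2$.

For the lower bound, let $P_k$ be the projection onto the first $k$ coordinates. The matrices $VP_k$ and $XSP_k$ have the same singular values. Writing $SP_k=(S-s_kI)P_k+s_kP_k$, we obtain
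\[
\sum_{j\le k}V_{jj}\le\|XSP_k\|_*\le\sum_{j\le k}(s_j-s_k)\|Xe_j\|+s_k\sum_{i\le k}\sqrt{w_i},
\]
where $w_1,\dots,w_k$ are the eigenvalues of the leading $k\times k$ block of $W_0$. As $\E\|Xe_j\|\le\sqrt m$ and $\E\sum_iw_i=mk$,
\begin{equation}\label{eq:partial}
\sum_{j\le k}b_j\ge s_k\,\E\sum_i(\sqrt m-\sqrt{w_i})=\frac{s_k}{2\sqrt m}\,\E\sum_i(\sqrt{w_i}-\sqrt m)^2 .
\end{equation}
For $r=2,3$, independence of the rows of $X$ gives
\[
\E\sum_i(w_i-m)^r=m\big[\E(\chi_k^2-1)^r+(-1)^r(k-1)\big].
\]
For $r=2$ this equals $mk(k+1)$. For $r=3$ it equals $mk(k^2+3k+4)\le4m^2k(k+1)$. Since $(\sqrt w+\sqrt m)^2\le2(w-m)+4m$, the Cauchy--Schwarz inequality yields
\[
\E\sum_i(\sqrt{w_i}-\sqrt m)^2\ge\frac{\big(\E\sum_i(w_i-m)^2\big)^2}{\E\sum_i(w_i-m)^2(\sqrt{w_i}+\sqrt m)^2}\ge\frac{k(k+1)}{12}.
\]
Hence \eqref{eq:partial} gives $k^{-1}\sum_{j\le k}b_j\ge ks_k/(24\sqrt m)$. Hardy's inequality
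\[
\sum_k\Big(\frac1k\sum_{j\le k}b_j\Big)^2\le4\sum_jb_j^2
\]
now shows that $\|b\|\ge\rho/48$.
\end{proof}

\section{Wasserstein convergence rate of $(W_p(m,\Sigma))^{1/2}$}

Our first main result is the following.

\begin{theorem}\label{thm:W}
For all $m\ge p\ge1$ and every $\Sigma\succ0$,
\[
\frac{\rho}{48}\le d_W\big(V-\sqrt m\,\Sigma^{1/2},Z\big)\le6\rho .
\]
The upper bound holds for a coupling in $L^2$, so the same inequalities hold for the 2-Wasserstein distance. In the standard case,
\begin{equation}\label{eq:standard}
\frac{p^{3/2}}{84\sqrt m}\le d_W\Big(\big((W_p(m))^{1/2}-\sqrt m\,I\big)_{up},\tfrac12G_{up}\Big)\le\frac{6p^{3/2}}{\sqrt m}.
\end{equation}
\end{theorem}

\begin{remark}
The distance in \eqref{eq:standard} is the one estimated in Theorem 4.1 of \citet{Liu}, whose bound has leading term $42p^{5/2}/\sqrt m$. For general $\Sigma$, no condition number enters. For example, if $\lambda_j=j^{-\alpha}$ with fixed $\alpha\ge0$, then as $p$ grows $m\rho^2$ has order $p^{3-\alpha}$, $\log p$ or $1$, according as $\alpha<3$, $\alpha=3$ or $\alpha>3$.
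\end{remark}

The proof compares both $D$ and $Z$ with the linearization
\[
\Lambda=m^{-1/2}\,h\circ(W_0-mI).
\]
Let $\cL(H)=SH+HS$, so that $\cL^{-1}$ divides the $(i,j)$ entry by $s_i+s_j$. Expanding $(\sqrt m\,S+D)^2=SW_0S$ gives the exact identity
\begin{equation}\label{eq:exact}
D=\Lambda-m^{-1/2}\cL^{-1}(D^2).
\end{equation}

\begin{lemma}\label{lem:lin}
We have $\|D-\Lambda\|_2\le3\sqrt2\,\rho$ and $\|D-\Lambda\|_4\le C\rho$.
\end{lemma}

\begin{proof}
By \eqref{eq:poinc}, $\E D_{jk}^2\le\lambda_{j\vee k}+1_{j=k}b_j^2$. The differential of $(D^2)_{ij}$ is $\sum_kD_{kj}\,dV_{ik}+\sum_kD_{ik}\,dV_{kj}$, and each of these two sums contains each coordinate at most once. A second use of \eqref{eq:poinc} gives
\[
\Var (D^2)_{ij}\le2\sum_k\big(\lambda_{i\vee k}\E D_{kj}^2+\lambda_{j\vee k}\E D_{ik}^2\big)
\le4\sum_k\lambda_{i\vee k}\lambda_{j\vee k}+2\lambda_{i\vee j}(b_i^2+b_j^2).
\]
Now $(s_i+s_j)^2\ge\max\{\lambda_{i\wedge j},4\lambda_{i\vee j}\}$ and $\E(D-\Lambda)=-b$. From \eqref{eq:exact}, \eqref{eq:elem} and Lemma~\ref{lem:bias},
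\[
\|D-\Lambda\|_2^2=\|b\|^2+\frac1m\sum_{i,j}\frac{\Var(D^2)_{ij}}{(s_i+s_j)^2}
\le\|b\|^2+12\rho^2+\frac pm\|b\|^2\le18\rho^2 .
\]
By \eqref{eq:exact}, $D-\Lambda$ is a quadratic polynomial in $V$. The $L^4$ bound follows from Proposition~\ref{prop:lc}(b).
\end{proof}

To compare $\Lambda$ with $Z$ we use the Bartlett decomposition, as \citet{Liu} does. We also need the following one-dimensional bound.

\begin{proposition}[{\citealp[Section 3]{LNP}}]\label{prop:stein}
Let $\zeta$ have a density, mean zero, variance one and a finite fourth moment. Suppose that $\E[\zeta f(\zeta)]=\E[\tau(\zeta)f'(\zeta)]$ for all smooth test functions $f$. Then the increasing coupling of $\zeta$ with $g\sim\mathcal N(0,1)$ satisfies
\[
\|\zeta-g\|_2\le\|\tau(\zeta)-1\|_2,\qquad \|\zeta-g\|_4\le C\|\tau(\zeta)-1\|_4 .
\]
\end{proposition}

For $\zeta=(\chi_\nu^2-\nu)/\sqrt{2\nu}$, integration by parts gives $\tau(\zeta)=\chi^2_\nu/\nu$. Therefore
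\begin{equation}\label{eq:chi}
\|\chi_\nu^2-\nu-\sqrt{2\nu}\,g\|_2\le2,\qquad\|\chi_\nu^2-\nu-\sqrt{2\nu}\,g\|_4\le C .
\end{equation}

\begin{lemma}\label{lem:couple}
There is a coupling of $W_0$ and $G$ with $\|\Lambda-Z\|_2\le\sqrt2\,\rho$ and $\|\Lambda-Z\|_4\le C\rho$.
\end{lemma}

\begin{proof}
By the Bartlett decomposition, $W_0=LL^\top$, where $L$ is lower triangular with independent entries. Here $L_{jj}=c_j>0$ satisfies $c_j^2\sim\chi^2_{\nu_j}$ with $\nu_j=m-j+1$, and $L_{ji}\sim\mathcal N(0,1)$ for $i<j$. Let $g_j$ be the increasing function of $c_j$ with law $\mathcal N(0,1)$. Then $G_{jj}=\sqrt2g_j$ and $G_{ij}=G_{ji}=L_{ji}$, $i<j$, define a Gaussian Wigner matrix. Put $\Delta=W_0-mI-\sqrt m\,G$, so that $\Lambda-Z=m^{-1/2}h\circ\Delta$.

For $i<j$,
\[
\Delta_{ij}=(c_i-\sqrt m)L_{ji}+\sum_{k<i}L_{ik}L_{jk}.
\]
Since $\E(c_i-\sqrt m)^2\le\E(c_i^2-m)^2/m\le i+1$, we have $\E\Delta_{ij}^2\le2i$. On the diagonal,
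\[
\Delta_{jj}=\big(c_j^2-\nu_j-\sqrt{2\nu_j}\,g_j\big)+\big(\sqrt{2\nu_j}-\sqrt{2m}\big)g_j+\sum_{k<j}(L_{jk}^2-1).
\]
The last sum is centered and independent of $c_j$. Thus \eqref{eq:chi} gives
\[
\E\Delta_{jj}^2\le\big(2+\sqrt{2(j-1)}\big)^2+2(j-1)\le8j.
\]
Using $h_{jj}^2=\lambda_j/4$ and $h_{ij}^2\le\lambda_j$, we conclude that
\[
\E\|h\circ\Delta\|^2\le\sum_j\lambda_j\big(2j+2j(j-1)\big)=2m\rho^2 .
\]

The entries of $L$ have a log-concave joint law, so $\|\Delta_{ij}\|_4\le C\sqrt i$ for $i<j$ by Proposition~\ref{prop:lc}(b). Also $\|\Delta_{jj}\|_4\le C\sqrt j$ by \eqref{eq:chi}. Minkowski's inequality gives $\|h\circ\Delta\|_4^2\le\sum_{i,j}h_{ij}^2\|\Delta_{ij}\|_4^2\le Cm\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}]
Under the coupling of Lemma~\ref{lem:couple}, Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:DZ}
\|D-Z\|_2\le4\sqrt2\,\rho<6\rho,\qquad\|D-Z\|_4\le C\rho .
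\end{equation}
On the other hand, $d_W(D,Z)\ge\|\E D-\E Z\|=\|b\|\ge\rho/48$ by Lemma~\ref{lem:bias}. For \eqref{eq:standard}, note that $\|H_{up}\|\le\|H\|$, with equality for the diagonal matrix $b$. Finally, $p^3/3\le\sum_{j\le p}j^2\le p^3$ and $48\sqrt3<84$.
\end{proof}

\section{Optimality among all Gaussian approximations}

The lower bound in Theorem~\ref{thm:W} comes from the bias, which a different centering would remove. We now show that the skewness of $V$ produces an error of the same order.

\begin{theorem}\label{thm:all}
There are absolute constants $C_0,c>0$ with the following property. Let $m\ge C_0p$ and $\Sigma\succ0$. If $Y$ is an integrable random element of $\Sy^p$ whose law is symmetric about some point, then
\[
d_W(V,Y)\ge c\rho .
\]
In particular, this holds for every Gaussian $Y$.
\end{theorem}

\begin{remark}
On the basis of simulations, \citet{Liu} suggests the centering $\sqrt{m-p/4}\,I$ in the standard case. For $m\ge C_0p$, Theorem~\ref{thm:all} shows that this can improve only the constant in \eqref{eq:standard}, since $\|H_{up}\|\ge\|H\|/\sqrt2$ on $\Sy^p$.
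\end{remark}

\citet{BDER} distinguish Wishart from Wigner matrices by the trace of the cube. We apply this statistic to each dyadic block, with suitable weights. Three lemmas prepare the proof.

We identify a cubic form $Q$ with the symmetric trilinear form $Q[\cdot,\cdot,\cdot]$ satisfying $Q[H,H,H]=Q(H)$. The Euclidean inner product of such tensors satisfies
\begin{equation}\label{eq:pair}
\big\langle Q,\ \langle A_1,\cdot\rangle\langle A_2,\cdot\rangle\langle A_3,\cdot\rangle\big\rangle=Q[A_1,A_2,A_3].
\end{equation}

\begin{lemma}\label{lem:T}
Let $T(H)=\tr(H^3)$ on $\Sy^n$. Then $\|T\|^2\le n^3$, and the following hold.
\begin{enumerate}
\item[(a)] If $Q(H)=\sum_{i,j,k}\omega_{ijk}H_{ij}H_{jk}H_{ki}$ with $\omega_{ijk}\ge0$, then $\langle T,Q\rangle\ge\frac18\sum_{i,j,k}\omega_{ijk}$.
\item[(b)] If $Q(H)=\tr[(BH)^3]$ with $B\succeq0$, then $\langle T,Q\rangle\ge\frac18(\tr B)^3$.
\item[(c)] If $Q(H)=(u^\top Hu)\tr(B_1HB_2H)$ with $B_1,B_2\succeq0$, then $\langle T,Q\rangle\ge0$.
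\end{enumerate}
\end{lemma}

\begin{proof}
We have $T[H_1,H_2,H_3]=\tr(H_1H_2H_3)$. On the space of all $n\times n$ matrices this form has squared norm $n^3$, and restriction to $\Sy^n$ cannot increase the norm.

For (a), write $H_{ij}=\langle e_{ij},H\rangle$ with $e_{ij}=(e_ie_j^\top+e_je_i^\top)/2$. Then apply \eqref{eq:pair} and the bound $\tr(e_{ij}e_{jk}e_{ki})\ge\frac18$. Part (b) is (a) in an eigenbasis of $B$. In (c), linearity reduces the claim to $B_1=vv^\top$ and $B_2=ww^\top$. Then $Q(H)=\langle uu^\top,H\rangle\langle A,H\rangle^2$ with $A=(vw^\top+wv^\top)/2$, and $\langle T,Q\rangle=\|Au\|^2$.
\end{proof}

Put $|H|_S=\|HS^{-1}\|_{\op}$ and $\Xi=\sum_a\sigma_a^2n_a^3$. From now on, sums over $a$ run over the nonempty blocks.

\begin{lemma}\label{lem:op}
We have $\Xi\asymp m\rho^2$. Moreover,
\[
\E|H|_S^4\le Cp^2\quad\text{for }H\in\{Z,\bar V,D,\Lambda\},\qquad
\E\|H^{(a)}\|_{\op}^8\le C\sigma_a^8n_a^4\quad\text{for }H\in\{Z,\bar V\}.
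\]
\end{lemma}

\begin{proof}
For each $a$,
\[
\tfrac16\sigma_a^2n_a^3\le\sum_{j\in J_a}j^2\lambda_j\le\sigma_a^2\Big(\sum_{a'\le a}n_{a'}\Big)^3
=\Big(\sum_{a'\le a}2^{-(a-a')/3}\sigma_{a'}^{2/3}n_{a'}\Big)^3 .
\]
Summing over $a$ and using Young's convolution inequality in $\ell^3$ proves $\Xi\asymp m\rho^2$.

Let $A$ be a square matrix with $\|h\circ A\|\le1$. By Lemma~\ref{lem:lc} and \eqref{eq:subg}, $P(|\langle A,\bar V\rangle|>t)\le2e^{-ct^2}$, and the same bound holds for $Z$. Diagonalizing the symmetric part of $h\circ A$ expresses $\langle A,\Lambda\rangle$ as a weighted sum of independent centered chi-squared variables. Bernstein's inequality then gives $P(|\langle A,\Lambda\rangle|>t)\le2e^{-c\min\{t^2,t\sqrt m\}}$.

For unit vectors $u,v$ we may take $A=uv^\top S^{-1}$, because $h_{ij}\le s_j$. If $u,v$ are supported on $J_a$, we may also take $A=\sigma_a^{-1}uv^\top$. The operator norm of an $n\times n$ matrix is at most twice the maximum of its bilinear form over a $\frac14$-net of the sphere, and such a net can be chosen with at most $9^n$ points. A union bound, together with $p\le m$, proves the claims for $Z,\bar V,\Lambda$. Finally, $D=\bar V-b$ and $|b|_S\le\sqrt p$ by Lemma~\ref{lem:bias}.
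\end{proof}

\begin{lemma}\label{lem:skew}
Let $F(H)=\sum_a\sigma_a^{-1}\tr[(H^{(a)})^3]$. Then $\E F(\bar V)\ge(c\sqrt m-C\sqrt p)\rho^2$.
\end{lemma}

\begin{proof}
We work with the coupling of Lemma~\ref{lem:couple}. Using \eqref{eq:exact}, set
\[
N=\Lambda-\bar V=m^{-1/2}\cL^{-1}(D^2-\E D^2),\qquad N_0=m^{-1/2}\cL^{-1}(Z^2-\E Z^2).
\]
By Lemmas~\ref{lem:bias} and~\ref{lem:lin} and \eqref{eq:DZ}, both $\|N\|_4$ and $\|\bar V-Z\|_4$ are at most $C\rho$. Expanding $F(\bar V+N)$ gives
\begin{align*}
F(\Lambda)=F(\bar V)+3F[Z,Z,N_0]&+3F[Z,Z,N-N_0]\\
&+3F[\bar V+Z,\bar V-Z,N]+F[2\bar V+\Lambda,N,N].
\end{align*}
Since $\|H^{(a)}\|_{\op}\le\sigma_a|H|_S$, we have $|F[H_1,H_2,H_3]|\le|H_1|_S\|H_2\|\|H_3\|$. By H\"older's inequality and Lemma~\ref{lem:op}, the last two terms have expectation $O(\sqrt p\,\rho^2)$.

For the third term, write $D^2-Z^2=D(D-Z)+(D-Z)Z$. Every square matrix $A$ satisfies $\|\cL^{-1}A\|\le\min\{\|S^{-1}A\|,\|AS^{-1}\|\}$. Hence
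\[
\|N-N_0\|_2\le m^{-1/2}\big\||D|_S+|Z|_S\big\|_4\|D-Z\|_4\le C\sqrt{p/m}\,\rho .
\]
Also $\E\|F[Z,Z,\cdot]\|^2\le\sum_a\sigma_a^{-2}n_a\E\|Z^{(a)}\|_{\op}^4\le Cm\rho^2$. We have shown that
\begin{equation}\label{eq:main-term}
\E F(\bar V)=\E F(\Lambda)-3\E F[Z,Z,N_0]+O(\sqrt p\,\rho^2).
\end{equation}

We claim that, for every cubic form $Q$,
\begin{equation}\label{eq:Omega}
\E Q(\Lambda)-3\E Q[Z,Z,N_0]=\frac8{\sqrt m}\langle Q,\Omega\rangle,
\end{equation}
where
\[
\Omega(A)=\sum_{i,j,k}\omega_{ijk}A_{ij}A_{jk}A_{ki},\qquad
\omega_{ijk}=\frac{2s_is_js_k\,h_{ij}h_{jk}h_{ki}}{(s_i+s_j)(s_j+s_k)(s_k+s_i)} .
\]
Cubes of linear forms span the cubic forms, so it suffices to take $Q=\langle A,\cdot\rangle^3$. Put $\hat A=h\circ A$. The third cumulant of a Gaussian quadratic form gives $\E\langle A,\Lambda\rangle^3=8m^{-1/2}\tr(\hat A^3)$. Next, $\langle A,\cL^{-1}(Z^2)\rangle=q(G)$, where
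\[
q(G)=\sum_{i,j,k}\frac{s_k^2}{(s_i+s_k)(s_j+s_k)}\hat A_{ij}G_{jk}G_{ki}.
\]
Since $\E[\langle\hat A,G\rangle G]=2\hat A$, Wick's formula gives
\[
\E\big[\langle\hat A,G\rangle^2(q(G)-\E q(G))\big]=2q(2\hat A)=8q(\hat A).
\]
The left side of \eqref{eq:Omega} is thus $8m^{-1/2}(\tr(\hat A^3)-3q(\hat A))$. It equals $8m^{-1/2}\Omega(A)$ because
\[
1-\sum_{\text{cyclic}}\frac{s_k^2}{(s_i+s_k)(s_j+s_k)}=\frac{2s_is_js_k}{(s_i+s_j)(s_j+s_k)(s_k+s_i)} .
\]
This proves \eqref{eq:Omega}.

For $i,j,k\in J_a$ we have $\omega_{ijk}\ge c\sigma_a^3$. Lemma~\ref{lem:T}(a), applied to each block, gives $\langle F,\Omega\rangle\ge c\,\Xi\ge cm\rho^2$. The lemma follows from \eqref{eq:main-term} and \eqref{eq:Omega}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take three independent copies $(V_i,Z_i)$ of the coupled pair, and set
\[
U=2V_1-V_2-V_3,\qquad U'=2Z_1-Z_2-Z_3 .
\]
Then $\|U-U'\|_2\le24\rho$. If $C_0$ is large enough, Lemma~\ref{lem:skew} gives
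\[
\E F(U)=6\,\E F(\bar V)\ge c\sqrt m\,\rho^2 .
\]

We replace $F$ by a Lipschitz function. For $t>0$, let $f_a$ be the odd function with $f_a'(y)=3\min\{y^2,t\sigma_a^2n_a\}$, and define
\[
F_t(H)=\sum_a\sigma_a^{-1}\tr f_a(H^{(a)}).
\]
Its gradient is block diagonal with blocks $\sigma_a^{-1}f_a'(H^{(a)})$. Therefore $\mathrm{Lip}(F_t)\le3t\sqrt\Xi\le Ct\sqrt m\,\rho$. The inequality $(y^2-r)_+\le y^4/r$ also gives
\[
\|\nabla(F-F_t)(H)\|^2\le\frac9{t^2}\sum_a\frac{\|H^{(a)}\|_{\op}^8}{\sigma_a^6n_a}.
\]
By Lemma~\ref{lem:op}, the expectation of the right side is at most $Ct^{-2}\Xi$ whenever $H$ is a fixed convex combination of $U$ and $U'$. Moreover $\E(F-F_t)(U')=0$, because $F-F_t$ is odd. Integrating along the segment from $U'$ to $U$, we obtain
\[
|\E(F-F_t)(U)|\le Ct^{-1}\sqrt\Xi\,\|U-U'\|_2\le Ct^{-1}\sqrt m\,\rho^2 .
\]
Fix an absolute constant $t$ so large that $\E F_t(U)\ge c\sqrt m\,\rho^2$.

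If $Y_1,Y_2,Y_3$ are independent copies of $Y$, then $2Y_1-Y_2-Y_3$ is symmetric about zero. Hence $\E F_t(2Y_1-Y_2-Y_3)=0$. Coupling each $Y_i$ optimally with $V_i$ gives
\[
c\sqrt m\,\rho^2\le4\,\mathrm{Lip}(F_t)\,d_W(V,Y)\le C\sqrt m\,\rho\,d_W(V,Y),
\]
as required.
\end{proof}

\section{Total variation rate of $(W_p(m,\Sigma))^{1/2}$}

In total variation, the rate depends on how many eigenvalues of $\Sigma$ are comparable with one another.

\begin{theorem}\label{thm:TV}
Let $m\ge\max\{2p,30\}$ and $\Sigma\succ0$. Let $Y_*$ be Gaussian with the same mean and covariance as $V$. Then
\[
c\min\{1,\eps\}\le\inf_{Y\ \mathrm{Gaussian}}d_{TV}(V,Y)\le d_{TV}(V,Y_*)\le C\min\{1,\eps\}.
\]
Thus, along any sequence with $m\ge\max\{2p,30\}$, the distance from $V$ to the set of Gaussian laws tends to zero if and only if $\sum_an_a^3=o(m)$.
\end{theorem}

\begin{corollary}\label{cor:TV}
For $m\ge\max\{2p,30\}$,
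\[
d_{TV}\big((W_p(m))^{1/2}-\sqrt m\,I,\tfrac12G\big)\asymp\min\{1,p^{3/2}/\sqrt m\}.
\]
\end{corollary}

\begin{remark}
We always have $p\le\sum_an_a^3\le p^3$. Take $\lambda_j=\exp(-j^\alpha)$ with fixed $0<\alpha\le1$. There are $O(p^\alpha)$ nonempty blocks, each of size $O_\alpha(p^{1-\alpha})$, so $\sum_an_a^3$ has order $p^{3-2\alpha}$. In the range of Theorem~\ref{thm:TV}, $V$ is then asymptotically Gaussian exactly when $p=o(m^{1/(3-2\alpha)})$. Together with $\Sigma=I_p$, this realizes every threshold exponent in $[\frac13,1]$.
\end{remark}

The proof reduces both bounds to the size of $\nabla^3\phi$. The use of the logarithmic Sobolev and Pinsker inequalities, and the role of the third derivative, are familiar from the Laplace approximation \citep{KGB,Kat}. Iterating the Poincar\'e inequality is in the spirit of \citet{Cha}. For the lower bound we use an interpolation argument of Landau--Kolmogorov type, which treats all Gaussian laws at once.

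Throughout this section $m\ge\max\{2p,30\}$, and $\beta=\lambda_{\min}(W_0)^{-1/2}$.

\begin{proposition}[{\citealp{CD}; \citealp[Proposition A.3]{HMT}}]
For $t>0$,
\[
P(\beta\ge t)\le\Big(\frac{e\sqrt m}{(m-p+1)t}\Big)^{m-p+1}.
\]
\end{proposition}

The cited statement assumes $p\ge2$. For $p=1$ it follows from the Chernoff bound for $\chi_m^2$. As $m-p+1\ge\max\{m/2,16\}$, we obtain
\begin{equation}\label{eq:beta}
\|\beta\|_{12}\le C/\sqrt m .
\end{equation}

\begin{lemma}\label{lem:deriv}
We have
\[
\E\|\nabla^2\phi(x)\|_{\op}^2\le C,\qquad\|\nabla^3\phi(x)\|_4\le C\eps,\qquad\|\E\nabla^3\phi(x)\|\ge c\eps .
\]
\end{lemma}

\begin{proof}
Since $V^2\succeq\beta^{-2}S^2$ and the square root is operator monotone,
\begin{equation}\label{eq:mono}
S\preceq\beta V,\qquad S^{1/2}V^{-1}S^{1/2}\preceq\beta I .
\end{equation}
A direction $\eta$ for $x$ corresponds to the direction
\[
H=h\circ\eta=S^{1/2}(\kappa\circ\eta)S^{1/2},\qquad\kappa_{ij}=\frac{\sqrt{s_is_j}}{s_i+s_j}\le\frac12,
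\]
for $V$. Put $\mathbf V=V\otimes I+I\otimes V$, and define $\mathbf H$ in the same way. Up to an additive constant,
\[
\Psi(V)=-(m-p-\tfrac12)\log\det V-\tfrac12\log\det\mathbf V .
\]
Let $u_l$ be orthonormal eigenvectors of $V$ with eigenvalues $\delta_l$, and let $R_l=(V+\delta_lI)^{-1}$. Then $\mathbf V^{-1}=\sum_lR_l\otimes u_lu_l^\top$.

\emph{The second derivative.} Working in the eigenbasis of $V$, we find
\[
\|\mathbf V^{-1/2}\mathbf H\mathbf V^{-1/2}\|^2\le4\sum_l\|R_l^{1/2}HR_l^{1/2}\|^2\le4p\|V^{-1/2}HV^{-1/2}\|^2 .
\]
By \eqref{eq:mono}, it follows that
\[
\nabla^2\Psi[H,H]\le(m+p)\|V^{-1/2}HV^{-1/2}\|^2\le m\beta^2\|\eta\|^2 .
\]
Thus $\nabla^2\phi\preceq(\frac12+m\beta^2)I$, and \eqref{eq:beta} proves the first claim.

\emph{The upper bound on the third derivative.} We have
\[
-\nabla^3\Psi[H,H,H]=(2m-2p-1)\tr[(V^{-1}H)^3]+\tr[(\mathbf V^{-1}\mathbf H)^3].
\]
Expand the last trace into eight terms. Cyclicity and the symmetry between the two tensor factors give
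\begin{equation}\label{eq:third}
\begin{split}
-\nabla^3\Psi[H,H,H]={}&(2m-2p-1)\tr[(V^{-1}H)^3]+2\sum_l\tr[(R_lH)^3]\\
&+6\sum_l(u_l^\top Hu_l)\tr(R_l^2HR_lH).
\end{split}
\end{equation}
The matrix $K=\kappa\circ\kappa$ is positive semidefinite, because $K_{ij}=s_is_j\int_0^\infty te^{-t(s_i+s_j)}dt$. If $0\preceq B\preceq\beta I$, then $0\preceq B\circ B\preceq\beta^2I$, because $B\circ B$ is a principal submatrix of $B\otimes B$. For such $B$, consider the trilinear form
\[
\tr[B(\kappa\circ\eta_1)B(\kappa\circ\eta_2)B(\kappa\circ\eta_3)].
\]
On the space of all $p\times p$ matrices, the sum of its squared coefficients is
\begin{equation}\label{eq:HS3}
\tr\big[((B\circ B)K)^3\big]=\tr\big[(K^{1/2}(B\circ B)K^{1/2})^3\big]\le\beta^6\tr(K^3).
\end{equation}
Likewise, if $0\preceq B_1,B_2\preceq\beta I$, the bilinear form $\tr[B_1(\kappa\circ\eta_1)B_2(\kappa\circ\eta_2)]$ has squared norm
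\begin{equation}\label{eq:HS2}
\tr[(B_1\circ B_1)K(B_2\circ B_2)K]\le\beta^4\tr(K^2)\le4\beta^4\tr(K^3).
\end{equation}
The last step uses $K_{ij}\ge0$ and $K_{ii}=\frac14$. Restriction to $\Sy^p$ and symmetrization do not increase these norms.

Both $R_l$ and $\delta_lR_l^2$ lie between $0$ and $V^{-1}$. By \eqref{eq:mono}, the bound \eqref{eq:HS3} applies to every trace on the first line of \eqref{eq:third}, viewed as a form in $\eta$. Similarly, \eqref{eq:HS2} applies to $\delta_l\tr(R_l^2HR_lH)$. The linear form $\eta\mapsto u_l^\top Hu_l/\delta_l$ has norm at most $u_l^\top Su_l/(2\delta_l)\le\beta/2$. Altogether,
\[
\|\nabla^3\phi\|\le(2m-1+6p)\beta^3\sqrt{\tr(K^3)}\le5m\beta^3\sqrt{\tr(K^3)} .
\]
For $i\in J_a$ and $j\in J_{a'}$ we have $K_{ij}\le\sqrt2\cdot2^{-|a-a'|/2}$. The inequality $3n_an_{a'}n_{a''}\le n_a^3+n_{a'}^3+n_{a''}^3$ therefore gives $\tr(K^3)\le C\sum_an_a^3=Cm\eps^2$. Together with \eqref{eq:beta}, this proves the second claim.

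\emph{The lower bound on the third derivative.} Let $Q_a$ be the restriction of the form \eqref{eq:third} to matrices supported on $J_a\times J_a$. By Lemma~\ref{lem:T}(b) and (c), each of its terms has a nonnegative inner product with $T$. Keeping only the first term and using $(V^{-1})_{jj}\ge1/V_{jj}$, we get
\[
\langle T,Q_a\rangle\ge\frac m{16}\Big(\sum_{j\in J_a}\frac1{V_{jj}}\Big)^3 .
\]
Here $\E V_{jj}\le\sqrt m\,\sigma_a$ and $\|T\|\le n_a^{3/2}$. Jensen's inequality gives
\[
\|\E Q_a\|\ge\frac{n_a^{3/2}}{16\sqrt m\,\sigma_a^3}.
\]
The map $\eta\mapsto h\circ\eta$ is diagonal in the standard orthonormal basis of $\Sy^p$, and $h_{ij}\ge\sigma_a/3$ on this block. Hence the restriction of $\E\nabla^3\phi$ to the block has norm at least $cn_a^{3/2}/\sqrt m$. The blocks are mutually orthogonal, so summing the squares proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TV}]
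We may work with the law $\mu$ of $x$. Degenerate Gaussian laws are at distance one from $\mu$. For a nondegenerate Gaussian law $\gamma$, put $\ell=\log(d\mu/d\gamma)$ on the cone. Then $\ell+\phi$ is a quadratic polynomial, so $\nabla^3\ell=-\nabla^3\phi$. All expectations below are taken under $\mu$, and we write $r_k=\|\nabla^k\ell\|_2$.

The integrations by parts below have no boundary terms. Indeed, for fixed $m,p,\Sigma$ and $k\ge1$, derivatives of $\phi$ of order $k$ are $O((1+\|V\|+\|V^{-1}\|)^k)$, and $\phi$ itself has only logarithmic singularities. Every vector field that we integrate, and its divergence, is bounded by the density times $(1+\|V^{-1}\|)^6$ times a polynomial in $\|V\|$. The density has Gaussian decay and contains the factor $(\det V)^{m-p}$, with $m-p\ge15$. In particular,
\begin{equation}\label{eq:ibp}
\E\nabla\phi=0,\qquad M:=\E\nabla^2\phi=\E[\nabla\phi\otimes\nabla\phi],\qquad\tfrac14I\preceq M\preceq CI,
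\end{equation}
where the bounds come from Lemmas~\ref{lem:lc} and~\ref{lem:deriv}.

\emph{Upper bound.} Take $\gamma=\mathcal N(\E x,M^{-1})$. Then $\E\nabla\ell=0$ and $\E\nabla^2\ell=0$. Two applications of the Poincar\'e inequality $\Var f\le4\E\|\nabla f\|^2$ give $r_1\le2r_2\le4r_3\le C\eps$. The Gaussian logarithmic Sobolev inequality \citep{Gro} yields
\[
\KL(\mu\|\gamma)\le\tfrac12\E\langle M^{-1}\nabla\ell,\nabla\ell\rangle\le C\eps^2 .
\]
Let $\gamma_*$ be the Gaussian law with the mean and covariance of $\mu$. For every nondegenerate Gaussian law $\gamma'$, the function $\log(d\gamma_*/d\gamma')$ is quadratic. Therefore
\begin{equation}\label{eq:pyth}
\KL(\mu\|\gamma')=\KL(\mu\|\gamma_*)+\KL(\gamma_*\|\gamma').
\end{equation}
It follows that $\KL(\mu\|\gamma_*)\le C\eps^2$, and Pinsker's inequality gives the upper bound.

\emph{Lower bound.} Now let $\gamma$ be any nondegenerate Gaussian law. For each entry $f$ of $\nabla^2\ell$, integration by parts and \eqref{eq:ibp} give
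\[
\|\E\nabla f\|=\|\E[f\nabla\phi]\|\le\|M\|_{\op}^{1/2}\|f\|_2 .
\]
Summing the squares and using Lemma~\ref{lem:deriv}, we obtain
\begin{equation}\label{eq:start}
r_2\ge c\|\E\nabla^3\phi\|\ge c\eps,\qquad\|\nabla^3\ell\|_4\le C\eps\le Cr_2 .
\end{equation}

Two inequalities transfer this information to $\ell$ itself. First, let $f=\nabla^k\ell$ with $k\le2$. The Poincar\'e inequality for $\|f\|^2$ gives $\|f\|_4^4\le\|f\|_2^4+16\|f\|_4^2\|\nabla f\|_4^2$, whence
\begin{equation}\label{eq:L4}
\|f\|_4\le\|f\|_2+4\|\nabla f\|_4 .
\end{equation}
Second, let $\cA f=e^{\phi}\operatorname{div}(e^{-\phi}\nabla f)$, acting on each component $f_i$ of $f$. For $f=\ell$ or $f=\nabla\ell$, integration by parts and Bochner's formula give
\[
\|\nabla f\|_2^2=-\E\langle f,\cA f\rangle,\qquad
\|\cA f\|_2^2=\|\nabla^2f\|_2^2+\sum_i\E\,\nabla^2\phi[\nabla f_i,\nabla f_i].
\]
By the Cauchy--Schwarz inequality and the first bound of Lemma~\ref{lem:deriv},
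\begin{equation}\label{eq:LK}
\|\nabla f\|_2^2\le C\|f\|_2\big(\|\nabla^2f\|_2+\|\nabla f\|_4\big).
\end{equation}

From \eqref{eq:start} and \eqref{eq:L4} we get $\|\nabla^2\ell\|_4\le Cr_2$. Then \eqref{eq:LK} with $f=\nabla\ell$ gives $r_2\le Cr_1$, and \eqref{eq:L4} gives $\|\nabla\ell\|_4\le Cr_1$. Next, \eqref{eq:LK} with $f=\ell$ gives $r_1\le Cr_0$, and \eqref{eq:L4} gives $\|\ell\|_4\le Cr_0$. In summary,
\[
\|\ell\|_2\ge c\eps,\qquad\|\ell\|_4\le C\|\ell\|_2 ,
\]
with constants that do not depend on $\gamma$. The Paley--Zygmund inequality yields $\mu(|\ell|\ge c\eps)\ge c$. Consequently,
\[
d_{TV}(\mu,\gamma)\ge\tfrac12\E|1-e^{-\ell}|\ge c(1-e^{-c\eps})\ge c\min\{1,\eps\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:TV}]
Here $\eps^2=p^3/m$, so only the upper bound needs proof. We have $x=2V$. Let $\gamma_0$ be the law of $2\sqrt m\,I+G$, whose covariance operator is $2I$. The covariance operator $\Gamma$ of $x$ satisfies $\Gamma\preceq4I$ by the Poincar\'e inequality. The identity $\E[(x-\E x)\otimes\nabla\phi]=I$ and the Cauchy--Schwarz inequality give $\Gamma\succeq M^{-1}\succeq cI$. The formula for the relative entropy of two Gaussian laws now yields
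\[
\KL(\gamma_*\|\gamma_0)\le C\big(\|\E x-2\sqrt m\,I\|^2+\|\Gamma^{1/2}-\sqrt2\,I\|^2\big).
\]
By the inequality of \citet{Gel}, the expression in parentheses is at most the squared 2-Wasserstein distance between $\mu$ and $\gamma_0$. By \eqref{eq:DZ}, it is thus at most $Cp^3/m$. Then \eqref{eq:pyth} gives $\KL(\mu\|\gamma_0)\le Cp^3/m$, and Pinsker's inequality finishes the proof.
\end{proof}

\section{Conclusion}

For every positive definite scale matrix and all $m\ge p$, the delta-method approximation of the Wishart square root has Wasserstein error of order $(m^{-1}\sum_jj^2\lambda_j)^{1/2}$. This replaces the rate $p^{5/2}/\sqrt m$ in the standard case by the sharp rate $p^{3/2}/\sqrt m$. For $m\ge C_0p$, no Gaussian approximation has a smaller order of error. For $m\ge\max\{2p,30\}$, asymptotic normality in total variation is equivalent to $\sum_an_a^3=o(m)$.

We have not proved Theorem~\ref{thm:all} for $p\le m<C_0p$, where the error term of Lemma~\ref{lem:skew} is too large. We have also not treated the total variation lower bound for $m<2p$, where the estimate \eqref{eq:beta} deteriorates as $m$ approaches $p$. These ranges, and the optimal constants, are left open.

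\end{document}
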